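# A Sharp Factor-Two Bound on Lost Sales for Base Stock in Continuous-Review Inventory Systems with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much service any replenishment policy can gain over base stock in a continuous-review lost-sales system with unit Poisson demand, a positive deterministic lead time, and no disposal. A policy that carries no more average inventory than a base-stock policy loses more than half as many sales, at every lead time and service level. The constant $1/2$ is best possible. More precisely, if base stock has fill rate $\sigma$, then every nonanticipative policy with fill rate at least $\rho=(1-\sigma)/\ln(1/\sigma)$ incurs at least $\rho/\sigma$ times its holding cost. This holds for every nondecreasing convex holding cost that vanishes at zero, and evenly spaced orders attain equality as the lead time grows. At zero setup cost, the bound shows exactly how far the $\sqrt2$ guarantee of Hu (2026) can be strengthened by weighting the two costs separately. The best base-stock cost at rates $(h,p)$ is always at most the optimal cost at rates $(\alpha h,\beta p)$ if and only if $\alpha\ge1$, $\beta\ge1$, and $\alpha\beta\ge2$. Over all convex holding costs, the condition becomes $\alpha\ge1$ and $\beta\ge2$, and the tight approximation factor is $2$. The lower bound behind the $\sqrt2$ guarantee cannot certify $\alpha=1$ for any $\beta$.

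## 1. Introduction

We prove a sharp lower bound on the inventory that any policy needs to reach a given fill rate when unmet demand is lost. Demand is Poisson, each customer requests one unit, the lead time is deterministic and positive, and stock cannot be discarded. The bound covers policies that use the entire history and arbitrary order quantities. It is stated in terms of base stock, whose performance is given by the Erlang loss formula.

Hu (2026) shows that, without setup costs, the best base-stock policy in this system costs at most $\sqrt2$ times the optimum, and that this factor is tight. A cost ratio says little about stockouts at high service levels, where holding cost makes up most of the total. It leaves open whether an adaptive policy could lose a hundred times fewer sales with the same inventory. We show that it cannot lose even two times fewer.

The precise statement uses the logarithmic mean of $\sigma$ and $1$,
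$$
\Lambda(\sigma):=\frac{1-\sigma}{\ln(1/\sigma)},\qquad 0<\sigma<1 .
$$
Suppose a base-stock policy has fill rate $\sigma$. Our main result is that every policy with fill rate at least $\Lambda(\sigma)$ carries at least $\Lambda(\sigma)/\sigma$ times as much inventory. The same inequality holds for every nondecreasing convex function of inventory that vanishes at zero. For each $\sigma$, it becomes an equality for evenly spaced orders as the lead time tends to infinity. Since $1-\Lambda(\sigma)>(1-\sigma)/2$, halving lost sales always requires more inventory.

The bound also identifies all uniform weighted cost guarantees for base stock. Let $C_{\rm S}(h,p)$ be the best integer base-stock cost and $\mathrm{OPT}(h,p)$ the optimal cost, with holding rate $h$, lost-sales penalty $p$, and zero setup cost. The inequality
$$
C_{\rm S}(h,p)\le \mathrm{OPT}(\alpha h,\beta p)
$$
holds for all parameters if and only if $\alpha\ge1$, $\beta\ge1$, and $\alpha\beta\ge2$. Hu's theorem is the point $(\sqrt2,\sqrt2)$. The point $(1,2)$ puts the whole gap on lost sales and gives
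$$
C_{\rm S}(h,p/2)\le\mathrm{OPT}(h,p)\le C_{\rm S}(h,p). \tag{1}
$$
These inequalities remain valid for convex holding costs, where the tight approximation factor is $2$. We also show that Hu's lower bound cannot yield (1) with any constant in place of $2$.

The difficulty is that loss fractions can be exponentially small, and we must control them within a constant factor at every finite parameter vector. We divide one lead time into blocks and bound the inventory distribution by a recursion over these blocks. The block boundaries are the lead times at which equally spaced base-stock levels all have fill rate $\sigma$. With this choice, each step of the recursion carries one Erlang distribution to the next. No Gaussian approximation or numerical certificate is needed.

## 2. Literature Review

**Guarantees for simple policies.** Reiman (2004) compares base stock with evenly spaced orders in continuous review. For the better of these two policies, Xin (2022) proves a factor of $1.79$ as lead time and penalty grow proportionally. Tong and Xu (2026) reduce this asymptotic factor to $1.248977$. In periodic review, Huh et al. (2009) show that base stock is asymptotically optimal for large penalties, and Levi et al. (2008) give a factor-two balancing policy.

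The closest result is the finite $\sqrt2$ guarantee of Hu (2026), whose model and Erlang identities we use. Our tight examples refine his comparison with evenly spaced orders. Hu also treats setup costs, with a factor of $1.932$ for $(r,Q)$ policies that a later version reports as $1.6$. Our cost guarantees concern zero setup cost only.

**Lower bounds from one lead time.** Goldberg et al. (2016) and Xin and Goldberg (2016) exploit the fact that deliveries within a lead time are fixed before the demand in that window is seen. Tong and Xu (2026) add constraints on mean inventory at intermediate dates and obtain a common-floor recursion in the Brownian limit. For dual sourcing, they also use events determined by later demand. Our Proposition 1 is a finite-parameter Poisson form of their recursion, and we do not claim that idea as new. Our contribution is the choice of dates and the comparison with Erlang distributions in Section 4.4, together with their consequences.

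**Table 1. Closest guarantees under Poisson demand, deterministic lead time, and zero setup cost**

| Result | Policy | Scope | Guarantee |
|---|---|---|---|
| Xin (2022) | Base stock or constant order | Asymptotic, linear cost | $1.79$ |
| Tong and Xu (2026) | Base stock or constant order | Asymptotic, linear cost | $1.248977$ |
| Hu (2026) | Base stock | Finite, linear cost | $(\alpha,\beta)=(\sqrt2,\sqrt2)$, tight |
| This paper | Base stock | Finite, linear cost | Exactly $\alpha,\beta\ge1$, $\alpha\beta\ge2$ |
| This paper | Base stock | Finite, all convex costs | Exactly $\alpha\ge1$, $\beta\ge2$ |

## 3. Model and Policies

### 3.1. System and Admissible Policies

Unit demands arrive at Poisson rate $\lambda>0$, and each order is delivered $L>0$ time units after it is placed. A demand is served if stock is on hand and is lost otherwise. There is no cancellation or disposal. Order epochs are locally finite, and order quantities are finite integers. The initial stock and pipeline are almost surely finite.

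A policy is *admissible* if its orders are adapted to a filtration in which future demand increments are independent of the past. The initial state and any randomization are known at time zero. We do not assume stationarity.

### 3.2. Normalized Parameters

Rescale time so that the demand process $N$ has rate one and the lead time is $\mu:=\lambda L$. Dividing costs by $h$ gives the penalty $a:=p\lambda/h$. Let $X(t)$ be on-hand inventory and $\mathcal U(t)$ cumulative lost demand. Define
$$
\langle g\rangle_T:=\frac1T\,\mathbb E\int_0^Tg(X(t))\,dt,\qquad M_T:=\langle x\mapsto x\rangle_T,\qquad \ell_T:=\frac{\mathbb E\,\mathcal U(T)}T .
$$
Thus $M_T$ is mean inventory and $1-\ell_T$ is the fill rate over $[0,T]$. By Poisson compensation, $\ell_T=\langle\mathbf 1_{\{0\}}\rangle_T$.

A *convex holding cost* is a nondecreasing convex function $\varphi$ on $\mathbb Z_{\ge0}$ with $\varphi(0)=0$. The linear case is $\varphi(x)=x$.

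### 3.3. Replenishment Rules

*Base stock* with integer level $j$ keeps on-hand plus on-order inventory at $j$. Level zero never orders. For $S=j+w$ with $0\le w<1$, *mixed base stock* with level $S$ draws level $j+1$ with probability $w$ and level $j$ otherwise, once at time zero. Its cost is an average of the two integer costs, so mixing never improves on the best integer level.

The *constant-order policy* with rate $\rho$ orders one unit every $1/\rho$ time units.

### 3.4. Exact Base-Stock Distributions

For $t\ge0$ and integer $l$, put
$$
p_l(t):=\mathbb P(N(t)=l),\qquad F_l(t):=\mathbb P(N(t)\le l),\qquad G_l(t):=\mathbb E(l-N(t))^+ .
$$
With lead time $t$ and integer level $j$, stationary on-hand inventory has the law of $j-N(t)$ given $N(t)\le j$ (Zachary 2007; Hu 2026, Appendix A). For $S=j+w$, the inventory $I(S,t)$ of the mixed policy therefore satisfies, for $l\ge0$,
$$
\mathbb P(I(S,t)=l)=\omega_j\,p_{j-l}(t)+\omega_{j+1}\,p_{j+1-l}(t),\qquad
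\omega_j:=\frac{1-w}{F_j(t)},\quad \omega_{j+1}:=\frac{w}{F_{j+1}(t)} . \tag{2}
$$
Its fill rate $f(S,t):=\mathbb P(I(S,t)\ge1)$ is continuous, with $f(j,t)=F_{j-1}(t)/F_j(t)$ and $f(S,0)=\min\{S,1\}$. For $t>0$, it increases strictly from $0$ to $1$ in $S$, and $f(S,t)<S$ when $S>0$. The identity $l\,p_l(t)=t\,p_{l-1}(t)$ gives
$$
\mathbb E I(S,t)=S-t\,f(S,t). \tag{3}
$$

Convolution preserves log-concavity of nonnegative sequences without internal zeros, and hence so does taking partial or tail sums (Keilson and Gerber 1971). It follows that $G_l(t)$ is log-concave in $l$. The sequence in (2) is also log-concave, as is its tail, so
$$
\mathbb P(I(S,t)\ge n)\le f(S,t)^n,\qquad n\ge0 . \tag{4}
$$

At the actual lead time, write $e(S):=1-f(S,\mu)$ and $H(S):=\mathbb EI(S,\mu)$. For integer levels, we use $I_j$, $e_j$, and $H_j$. The Erlang loss fraction $e_j$ is convex in $j$ (Messerli 1972), so
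$$
0<e_{j-1}-e_j\le e_0-e_1<1/\mu . \tag{5}
$$
The best base-stock cost is
$$
U^\varphi_\mu(a):=\inf_{j\in\mathbb Z_{\ge0}}\{\mathbb E\varphi(I_j)+ae_j\}.
$$
We omit the superscript in the linear case.

Finally, $\Lambda(\sigma)=\int_0^1\sigma^u\,du$, so $\Lambda$ is an increasing bijection of $(0,1)$. Jensen's inequality and the binomial series give
$$
\Lambda(\sigma)\ge\sqrt\sigma,\qquad 1-\Lambda(1-\varepsilon)=\frac\varepsilon2+\frac{\varepsilon^2}{12}+\cdots, \tag{6}
$$
where every coefficient of the series is positive.

## 4. Main Results

### 4.1. Main Theorems

**Theorem 1 (Sharp Fill-Rate Bound).** *Let $\mu>0$ and $0<\sigma<1$. Put $\rho:=\Lambda(\sigma)$, and let $S$ solve $f(S,\mu)=\sigma$.*

*(i) Suppose an admissible policy satisfies $\limsup_k\ell_{T_k}\le1-\rho$ along some sequence $T_k\to\infty$. Then, for every convex holding cost $\varphi$,*
$$
\liminf_{k\to\infty}\,\langle\varphi\rangle_{T_k}\ \ge\ \frac\rho\sigma\;\mathbb E\varphi(I(S,\mu)). \tag{7}
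$$

*(ii) The constant-order policy with rate $\rho$ has fill rate $\rho$. Its average holding cost does not depend on $\mu$ and equals the limit of the right side of (7) as $\mu\to\infty$ with $\sigma$ fixed.*

For linear $\varphi$, inequality (7) compares inventory per unit of sales rate. By Little's law, a policy with fill rate $\Lambda(\sigma)$ keeps each unit on the shelf at least as long, on average, as base stock with fill rate $\sigma$.

**Corollary 1 (Lost Sales Cannot Be Halved).** *Let $\mu>0$ and let $j\ge1$ be an integer. Every admissible policy with $\limsup_TM_T\le H_j$ satisfies*
$$
\liminf_{T\to\infty}\ell_T\ \ge\ 1-\Lambda(1-e_j)\ >\ \frac{e_j}2 .
$$
*No constant larger than $1/2$ works for all $\mu$ and $j$.*

For $\alpha,\beta>0$, call $(\alpha,\beta)$ a *guarantee for $\varphi$* if, for all $\mu,a>0$ and all admissible policies,
$$
U^\varphi_\mu(a)\le\limsup_{T\to\infty}\bigl[\alpha\langle\varphi\rangle_T+\beta a\,\ell_T\bigr]. \tag{8}
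$$
An ordinary approximation factor $R$ is the guarantee $(R,R)$.

**Theorem 2 (All Cost Guarantees at Zero Setup Cost).**

*(i) The pair $(\alpha,\beta)$ is a guarantee for the linear holding cost if and only if $\alpha\ge1$, $\beta\ge1$, and $\alpha\beta\ge2$.*

*(ii) It is a guarantee for every convex holding cost if and only if $\alpha\ge1$ and $\beta\ge2$. In particular, the worst-case approximation factor of base stock over convex holding costs is exactly $2$.*

Applying the guarantee $(1,2)$ at penalty $a/2$ gives (1).

### 4.2. Proof Structure

The argument has three steps.

1. *Bound the inventory distribution of every policy.* Section 4.3 does this for any division of the lead time into blocks.
2. *Choose the blocks to match base stock.* Section 4.4 compares the resulting recursion with (2) and proves Theorem 1(i).
3. *Supply matching examples and convert to costs.* Section 4.5 proves tightness, and Section 4.6 proves Theorem 2.

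Section 4.7 examines the reach of Hu's lower bound. The appendix proves one inequality about the Erlang curve, needed only for Theorem 2(i).

### 4.3. A Lower Bound from One Lead-Time Window

Fix $\ell\in(0,1)$ and dates $0=t_0<t_1<\dots<t_m=\mu$, and put $s_i:=t_i-t_{i-1}$. For real $x$, define
$$
V_0(x):=x^+,\qquad V_i(x):=\bigl[\,\mathbb EV_{i-1}(x+N(s_i))-\ell s_i\,\bigr]^+ . \tag{9}
$$
This is a stopping problem in which demand is revealed backward from the end of the window. Each further block costs $\ell$ per unit of time, and one may quit before any block.

**Proposition 1 (Window Bound).** *Suppose an admissible policy satisfies $M_{T_k}\to H<\infty$ and $\limsup_k\ell_{T_k}\le\ell$, where $T_k\to\infty$. Then, for every real $x$,*
$$
\liminf_{k\to\infty}\,\langle(x-\cdot)^+\rangle_{T_k}\ \ge\ V_m\bigl(x-H-(1-\ell)\mu\bigr).
$$

*Proof.* Fix $t\ge\mu$ with $\mathbb EX(t)<\infty$, which holds for almost every $t$. Divide $(t-\mu,t]$ into consecutive blocks of lengths $s_1,\dots,s_m$, in chronological order. Let $D_i$ be the demand and $U_i$ the lost demand in block $i$, and put $D:=\sum_iD_i$. Let $Y$ be $X(t-\mu)$ plus the deliveries in the window. Then $Y$ is known at time $t-\mu$, and
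$$
X(t)=Y-D+\sum_iU_i . \tag{10}
$$

Put $z:=x-H-(1-\ell)\mu$. For $0\le i\le m$, define
$$
Z_i:=z+D_{i+1}+\dots+D_m,\qquad \mathcal E_i:=\{V_r(Z_r)>0\text{ for all } i\le r\le m\},\qquad q_i:=\mathbb P(\mathcal E_i).
$$
We have $\mathcal E_0\subseteq\dots\subseteq\mathcal E_m$, and $\mathcal E_i$ depends only on demand after block $i$. By (9),
$$
\mathbb E[V_i(Z_i);\mathcal E_i]=\mathbb E[V_{i-1}(Z_{i-1});\mathcal E_{i-1}]-\ell s_iq_i .
$$
Summing over $i$ gives
$$
V_m(z)=\mathbb E[z+D;\mathcal E_0]-\ell\sum_{i=1}^ms_iq_i . \tag{11}
$$

By (10) and $U_i\ge0$,
$$
(x-X(t))^+\ge(x-X(t))\mathbf 1_{\mathcal E_0}\ge(x-Y+D)\mathbf 1_{\mathcal E_0}-\sum_iU_i\mathbf 1_{\mathcal E_i}.
$$
Here $Y$ is independent of $\mathcal E_0$, and $U_i$ is independent of $\mathcal E_i$. Equation (10) also gives $\mathbb EY=\mathbb EX(t)+\mu-\sum_i\mathbb EU_i$. Hence
$$
\mathbb E(x-X(t))^+\ge\mathbb E[x-\mu+D;\mathcal E_0]-q_0\,\mathbb EX(t)-\sum_i(q_i-q_0)\,\mathbb EU_i .
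$$

Integrate over $t\in[\mu,T_k]$ and divide by $T_k$. The first term on the right and the probabilities $q_i$ do not depend on $t$. The average of $\mathbb EX(t)$ is at most $M_{T_k}$, and that of $\mathbb EU_i$ is at most $s_i\ell_{T_k}$. Since $q_i\ge q_0$, the lower limit is at least
$$
\mathbb E[x-\mu+D;\mathcal E_0]-q_0H-\ell\sum_i(q_i-q_0)s_i .
$$
This equals the right side of (11). $\square$

### 4.4. The Comparison with Base Stock

Throughout this section,
$$
\rho:=\Lambda(\sigma),\qquad \ell:=1-\rho,\qquad c:=\rho/\sigma>1 .
$$

#### 4.4.1. One block

The next lemma compares two ways to advance a base-stock inventory. One adds a unit and then subtracts a block of demand. The other raises the level by only $1/c$ and lengthens the lead time by that block.

**Lemma 1 (One-Block Comparison).** *Let $S>0$, $S':=S+1/c$, and $0\le t<t'$, with $f(S',t')=\sigma$. Suppose that either $f(S,t)=\sigma$, or $t=0$ and $S\le\sigma$. Put $s:=t'-t$, $I:=I(S,t)$, and $I':=I(S',t')$. Let $J:=I+1-N(s)$, with $N(s)$ independent of $I$. Then*
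$$
c\,\mathbb EI'=c\,\mathbb EI+1-\rho s, \tag{12}
$$
*and $\mathbb E(J-n)^+\ge\mathbb E(I'-n)^+$ for every integer $n\ge0$.*

*Proof.* Write $S=j+w$ with $0\le w<1$. Under either hypothesis,
$$
t\,f(S,t)=\sigma t,\qquad f(S,t)\le\sigma\le f(j+1,t).
$$
Equation (12) follows from (3).

*The case $n=0$.* By (4),
$$
\mathbb E\min\{I+1,N(s)\}\le\sum_{l\ge0}\sigma^l\,\mathbb P(N(s)>l)=\frac{1-\exp(-(1-\sigma)s)}{1-\sigma}.
$$
Multiply the last expression by $c$ and subtract $\rho s$. The result is concave in $s$, and its derivative vanishes when $\exp(-(1-\sigma)s)=\sigma$. By the definition of $\Lambda$, this happens at $s=1/\rho$, where the value is $c-1$. Therefore
$$
c\,\mathbb EJ^+=c\,\mathbb EI+c-c\,\mathbb E\min\{I+1,N(s)\}\ge c\,\mathbb EI+1-\rho s=c\,\mathbb EI' .
$$

*The case $n\ge1$.* It now suffices to show that
$$
\frac{\mathbb E(J-n)^+}{\mathbb EJ^+}\ge\frac{\mathbb E(I'-n)^+}{\mathbb EI'} . \tag{13}
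$$
Let $\omega_r$ and $\omega'_r$ be the weights in (2) for $I$ and $I'$, and write $G_l:=G_l(t')$. For every $n\ge0$,
$$
\mathbb E(J-n)^+=\omega_jG_{j+1-n}+\omega_{j+1}G_{j+2-n},\qquad
\mathbb E(I'-n)^+=\sum_r\omega'_rG_{r-n}.
$$
In the first formula, the restriction $N(t)\le r$ for level $r$ can be dropped because the positive part vanishes when it fails.

Both sides of (13) are thus weighted averages of $G_{r-n}/G_r$ over $r\ge1$. This ratio is nondecreasing in $r$ by log-concavity. The left side uses $r\in\{j+1,j+2\}$, with weights proportional to $\omega_{r-1}G_r$. The right side has weights proportional to $\omega'_rG_r$. If $S'\le j+1$, the right side uses only $r\le j+1$, and (13) follows.

Otherwise $S'=j+1+w'$ with $w'=w-(1-1/c)>0$. Both sides use $r\in\{j+1,j+2\}$, and it remains to show that $\omega'_{j+2}/\omega'_{j+1}\le\omega_{j+1}/\omega_j$. Since $w$ and $1-w'$ are at most one, we have $w'/w\le1/c$ and $(1-w)/(1-w')\le1/c$. Also $c^{-2}\le\sigma$ by (6). Hence
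$$
\frac{\omega'_{j+2}}{\omega'_{j+1}}\le\frac{w'}{1-w'}\le\frac{w}{1-w}\,\sigma\le\frac w{1-w}\,f(j+1,t)=\frac{\omega_{j+1}}{\omega_j}. \qquad\square
$$

#### 4.4.2. Connecting the blocks

*Proof of Theorem 1(i).* We have $S>f(S,\mu)=\sigma$. Let $m\ge1$ be the least integer with $S-m/c\le\sigma$, and put
$$
S_i:=S-\frac{m-i}c,\qquad 0\le i\le m .
$$
Set $t_m:=\mu$. For $i=m-1,\dots,1$, we have $f(S_i,0)>\sigma>f(S_i,t_{i+1})$, so we can choose $t_i\in(0,t_{i+1})$ with $f(S_i,t_i)=\sigma$. Set $t_0:=0$ and use these dates in (9). Whenever $S_i>0$, write $I^{(i)}:=I(S_i,t_i)$. We claim that
$$
V_i(n-cS_i)\ge n-c\,\mathbb E\min\{I^{(i)},n\}\qquad\text{for all integers }n\ge0 . \tag{14}
$$
The case $n=0$ is immediate from $V_i\ge0$, so let $n\ge1$.

If $S_0>0$, start the induction at $i=0$. Then $I^{(0)}$ is Bernoulli with mean $S_0$, and (14) reads $(n-cS_0)^+\ge n-cS_0$. If $S_0\le0$, start at $i=1$. Then $S_1<1$, so $I^{(1)}\le1$, and (9) and (3) give
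$$
V_1(n-cS_1)\ge n-cS_1+\rho t_1=n-c\,\mathbb EI^{(1)} .
$$

For the induction step, use $cS_i=cS_{i-1}+1$ and put $J:=I^{(i-1)}+1-N(s_i)$, with independent terms. Then
$$
\begin{aligned}
V_i(n-cS_i)&\ge\mathbb EV_{i-1}\bigl(n-1+N(s_i)-cS_{i-1}\bigr)-\ell s_i\\
&\ge n-1+\rho s_i-c\,\mathbb E\min\{I^{(i-1)},\,n-1+N(s_i)\}\\
&=n-c\,\mathbb EI^{(i)}+c\,\mathbb E(J-n)^+\\
&\ge n-c\,\mathbb E\min\{I^{(i)},n\}.
\end{aligned}
$$
The equality uses (12), and the last inequality uses Lemma 1. This proves (14).

Now write $I:=I(S,\mu)$ and fix an integer $n\ge0$. We show that
$$
\liminf_k\,\langle(\cdot-n)^+\rangle_{T_k}\ge c\,\mathbb E(I-n)^+ . \tag{15}
$$
Pass to a subsequence that attains the lower limit and along which $M_{T_k}\to H\in[0,\infty]$. If $H=\infty$, then (15) is immediate. Otherwise put $\delta:=H-c\,\mathbb EI$. By (3), $cS=c\,\mathbb EI+\rho\mu$. Proposition 1 and (14) therefore give, for every integer $r\ge0$,
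$$
\liminf_k\,\langle(r+\delta-\cdot)^+\rangle_{T_k}\ge V_m(r-cS)\ge r-c\,\mathbb E\min\{I,r\}. \tag{16}
$$

At $r=1$, the right side is $1-c\sigma=\ell$. If $\delta<0$, the left side is at most $(1+\delta)^+\ell<\ell$, because inventory is integer-valued. Thus $\delta\ge0$, and
$$
(X-n)^+\ge(X-n-\delta)^+=X-n-\delta+(n+\delta-X)^+ .
$$
Averaging and applying (16) with $r=n$ proves (15).

Every convex holding cost has the form $\varphi(x)=\sum_{n\ge0}d_n(x-n)^+$ with $d_n\ge0$. Fatou's lemma turns (15) into (7). $\square$

### 4.5. Tightness

*Proof of Theorem 1(ii).* We use the classical stationary law of the D/M/1 queue. Start the constant-order policy with its pipeline on schedule, just after a delivery, with $\mathbb P(X\ge n)=\sigma^{n-1}$ for $n\ge1$. After a further time $u<1/\rho$,
$$
\mathbb P(X\ge n)=\sigma^{n-1}\exp(-(1-\sigma)u).
$$
As $u\uparrow1/\rho$, this tends to $\sigma^n$, so the next delivery restores the initial law. Averaging over one cycle gives
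$$
\lim_{T\to\infty}\langle\mathbf 1_{[n,\infty)}\rangle_T=\rho\,\sigma^{n-1},\qquad n\ge1 . \tag{17}
$$
In particular, the fill rate is $\rho$.

For base stock and $n\le j$, we have $\mathbb P(I_j\ge n)=\prod_{i=0}^{n-1}(1-e_{j-i})$. Hence (5) gives
$$
\bigl[(1-e_j-n/\mu)^+\bigr]^n\le\mathbb P(I_j\ge n)\le(1-e_j)^n . \tag{18}
$$
For $n>j$, the left side vanishes by (3), so (18) holds for every $n\ge1$.

If $f(S,\mu)=\sigma$, both integer levels in the mixture have fill rates within $1/\mu$ of $\sigma$. Thus $\mathbb P(I(S,\mu)\ge n)\to\sigma^n$ as $\mu\to\infty$, and this probability never exceeds $\sigma^n$ by (4). Multiply by $(\rho/\sigma)[\varphi(n)-\varphi(n-1)]$, sum over $n$, and compare with (17). $\square$

*Proof of Corollary 1.* Put $\sigma:=1-e_j$. If $\liminf_T\ell_T<1-\Lambda(\sigma)$, then Theorem 1 gives $\limsup_TM_T\ge(\Lambda(\sigma)/\sigma)H_j>H_j$, a contradiction. The strict inequality in the corollary follows from (6).

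For sharpness, fix $0<\varepsilon<1/2$ and let $\mu\to\infty$. By (5) and (18), we can choose $j$ so that $e_j\to\varepsilon$ and $H_j\to(1-\varepsilon)/\varepsilon$. Put $\varepsilon':=\varepsilon/(1-\varepsilon)$. By (17), the constant-order policy with rate $\Lambda(1-\varepsilon')$ has mean inventory strictly below $1/\varepsilon'=(1-\varepsilon)/\varepsilon$. Its loss fraction is $\varepsilon/2+O(\varepsilon^2)$. Let $\varepsilon\to0$. $\square$

### 4.6. From Fill Rates to Costs

To reach weights $\beta<2$, we must raise the base-stock level and control the added inventory. For $S>0$, let $W(S):=H(S)/(1-e(S))$ be the mean shelf time. The appendix proves the following inequality.

**Lemma 2 (Erlang Trade-Off).** *For $\mu>0$ and $0<S\le S'$,*
$$
e(S')\,W(S')\le\Bigl(1+\frac{e(S)}8\Bigr)e(S)\,W(S).
$$

*Proof of Theorem 2.* **Sufficiency.** Fix a policy and a sequence along which $\ell_{T_k}\to\ell$, and put $A:=\liminf_k\langle\varphi\rangle_{T_k}$. The right side of (8) is at least $\alpha A+\beta a\ell$.

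If $\ell=1$, use $U^\varphi_\mu(a)\le a$. If $\ell=0$, Theorem 1 applies with every $\sigma<1$ and gives $U^\varphi_\mu(a)\le A+a(1-\sigma)$. Letting $\sigma\uparrow1$ settles this case.

Otherwise, choose $\sigma$ with $\Lambda(\sigma)=\rho:=1-\ell$, and let $S$ solve $f(S,\mu)=\sigma$. Theorem 1 and (6) give
$$
\mathbb E\varphi(I(S,\mu))\le\frac\sigma\rho A\le A,\qquad e(S)\Bigl(1+\frac{e(S)}6\Bigr)\le2\ell . \tag{19}
$$
Level $S$ therefore proves sufficiency in part (ii). It also proves sufficiency in part (i) when $e(S)\le\beta\ell$.

In the remaining case of part (i), choose $S'>S$ with $e(S')=\beta\ell$. For linear $\varphi$, (19) says that $\rho W(S)\le A$. Since $\beta\ge1$, Lemma 2 and (19) yield
$$
H(S')=(1-\beta\ell)W(S')\le\rho\,\frac{2\ell\,W(S)}{\beta\ell}\le\frac2\beta A\le\alpha A .
$$
Level $S'$ thus costs at most $\alpha A+\beta a\ell$.

**Necessity.** First take linear $\varphi$. Since $H_j\ge1-e_j$, we have $U_\mu(1)\ge1$. Never ordering has weighted cost $\beta$ at $a=1$, so $\beta\ge1$.

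Next let $a=\mu^{-1/2}$ and $\mu\to0$. Then $U_\mu(a)\ge\min\{a,1/(1+\mu)\}\to1$, while level one has weighted cost at most $\alpha+\beta\sqrt\mu$. Hence $\alpha\ge1$.

Finally, for an integer $m\ge1$, consider the convex holding cost
$$
\varphi_m(x):=\binom{x+m-1}{m},\qquad\text{which satisfies}\quad
\sum_{n\ge1}[\varphi_m(n)-\varphi_m(n-1)](1-\varepsilon)^{n-1}=\varepsilon^{-m}.
$$
As $\mu\to\infty$, take nearly optimal levels along a subsequence on which their loss fractions converge. Inequality (18) and Fatou's lemma give
$$
\liminf_{\mu\to\infty}U^{\varphi_m}_\mu(a)\ge\inf_{0<\varepsilon\le1}\{(1-\varepsilon)\varepsilon^{-m}+a\varepsilon\}.
$$
As $a\to\infty$, the right side is asymptotic to $\kappa_ma^{m/(m+1)}$, where $\kappa_m:=\min_{u>0}(u^{-m}+u)$.

By (17) and (6), the constant-order policy with rate $\Lambda(1-\varepsilon)$ has weighted cost at most $\alpha\varepsilon^{-m}+\beta a(\varepsilon/2+O(\varepsilon^2))$ at every lead time. Optimizing $\varepsilon$ gives
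$$
(1+o(1))\,\kappa_m\,\alpha^{1/(m+1)}(\beta a/2)^{m/(m+1)} .
$$
A guarantee for $\varphi_m$ therefore requires $\alpha(\beta/2)^m\ge1$. The case $m=1$ is linear and gives $\alpha\beta\ge2$. Letting $m\to\infty$ gives $\beta\ge2$ in part (ii). $\square$

### 4.7. The Limit of the Committed-Supply Bound

Hu (2026, Section 4.3) bounds the optimal linear cost from below by
$$
\mathcal L_\mu(a):=\sup_{\eta\ge1}\min\{B_\mu(\eta),\,a-D_\mu(\eta)\},\qquad
B_\mu(\eta):=\min_{l\ge0}\{G_l(\mu)+\eta\,\mathbb P(N(\mu)\ge l)\}.
$$
Both $B_\mu$ and $D_\mu$ are nondecreasing, and his Proposition 2 states that
$$
B_\mu(\eta)+D_\mu(\eta)=\eta\Bigl[1+\mathbb E\sup_{0\le t\le\mu}\{(1-1/\eta)t-N(t)\}\Bigr]. \tag{20}
$$
Certifying the guarantee $(1,\beta)$ with this bound would require $\mathcal L_\mu(\beta a)\ge U_\mu(a)$ for all $\mu$ and $a$. This fails for every $\beta$.

**Proposition 2 (No Uniform Loss Factor from Committed Supply).** *Let $\beta\ge1$, and suppose $\mathbb E(\mu-N(\mu))^+\ge2\beta$, as holds for all large $\mu$. Then $\mathcal L_\mu(\beta a)<U_\mu(a)$ for all sufficiently large $a$.*

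*Proof.* Put $\eta:=a/2$ and assume $\eta\ge\max\{1,\mu\}$. Evaluating the supremum in (20) at $t=0$ and $t=\mu$ gives
$$
B_\mu(\eta)+D_\mu(\eta)\ge\eta\,\mathbb E(\mu-N(\mu))^+\ge\beta a .
$$
For $\eta'\le\eta$, we have $B_\mu(\eta')\le B_\mu(\eta)$. For $\eta'\ge\eta$, we have $\beta a-D_\mu(\eta')\le B_\mu(\eta)$. Hence $\mathcal L_\mu(\beta a)\le B_\mu(a/2)$.

Since $U_\mu(a)/a\to0$, an optimal base-stock level satisfies $j\ge2\mu$ for large $a$. For such a level,
$$
\mathbb P(N(\mu)\ge j)\le2p_j(\mu)<2e_j,\qquad G_j(\mu)=F_j(\mu)H_j\le H_j .
$$
Therefore $B_\mu(a/2)<H_j+ae_j=U_\mu(a)$. $\square$

## 5. Numerical Illustration

Table 2 evaluates Corollary 1 when mean lead-time demand is five. The last column applies to every admissible policy whose mean inventory does not exceed that of the stated base-stock level.

**Table 2. Loss fractions at $\mu=5$**

| Level $j$ | Mean inventory $H_j$ | Base-stock loss $e_j$ | Lower bound on any policy's loss |
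|---|---|---|---|
| 5 | 1.424 | 28.49% | 15.03% |
| 8 | 3.350 | 7.00% | 3.54% |
| 10 | 5.092 | 1.84% | 0.92% |
| 12 | 7.017 | 0.34% | 0.17% |

The cost bound (1) needs only the Erlang recursion. For example, at $\mu=5$ and $a=1000$, it places the optimal cost between $8.66$ and $9.33$. Base stock is therefore within $8\%$ of optimal in that instance.

## 6. Concluding Remarks

With unit Poisson demand, a deterministic lead time, and no disposal, adaptive replenishment cannot halve the lost sales of base stock without adding inventory. The logarithmic-mean bound is sharp at every fill rate as the lead time grows. At zero setup cost, it determines all uniform weighted cost guarantees for base stock, both for linear holding cost and for the class of convex holding costs.

Two questions remain outside this analysis. First, Theorem 1 does not account for order frequency. It would be useful to know whether $(r,Q)$ policies obey a similar loss bound at equal inventory and equal order frequency. Second, our tight examples use long lead times, and we do not determine the exact inventory–service frontier at a fixed lead time.

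## Appendix. Proof of Lemma 2

Put $\Theta(S):=e(S)W(S)$, and use subscripts for integer levels.

**Integer levels.** Given $I_j\ge n$, the variable $I_j-n$ has the law of $I_{j-n}$. Thus $W_j=1+H_{j-1}$ for $j\ge1$. Together with $H_j=j-\mu+\mu e_j$, this gives
$$
H_j-H_{j-1}=1-\Theta_j,\qquad \Theta_j=\mu(e_{j-1}-e_j).
$$
By convexity of $e_j$, the sequence $\Theta_j$ is nonincreasing, and $\Theta_j<1$ by (5). Hence $H_j$ is increasing.

The same conditional law gives
$$
\tfrac12\,\mathbb E[I_j(I_j+1)]=\sum_{n=0}^j\mathbb E(I_j-n)^+=\sum_{n=0}^j\mathbb P(I_j\ge n)H_{j-n}.
$$
Subtracting this from $H_j(H_j+1)=\sum_{n=0}^j\mathbb P(I_j\ge n)H_j$ and doubling yields
$$
H_j(H_j+1)-\operatorname{Var}(I_j)=2\sum_{n=1}^j\mathbb P(I_j\ge n)(H_j-H_{j-n})\ge2H_j(1-\Theta_j).
$$

Let $a_j:=(H_{j+1}-H_j)/(e_j-e_{j+1})$ be the penalty at which levels $j$ and $j+1$ have equal cost. Hu (2026, Appendix A.2) shows that $a_je_j=1+\operatorname{Var}(I_j)/(H_j+1)$. Therefore, for $j\ge1$,
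$$
a_je_j-\Theta_j-H_j\le(1-\Theta_j)\,\frac{1-H_j}{1+H_j}\le e_jH_j . \tag{21}
$$
The last step is trivial if $H_j\ge1$. Otherwise it follows from $1-\Theta_j\le1-e_j\le H_j$ and $1-H_j\le e_j$.

**Two levels in one segment.** On $[j,j+1]$, both $H$ and $e$ are affine in $S$, so
$$
W(S)=a_j-\frac{b_j}{1-e(S)},\qquad b_j:=a_j(1-e_j)-H_j .
$$
We have $b_0=0$, and $b_j\ge0$ for $j\ge1$ because $W_{j+1}\ge W_j$. For $j\ge1$, (21) is equivalent to the following inequality at $S=j$:
$$
\frac{b_j}{H(S)(1-e(S))}\le\frac{1+e(S)}{e(S)} . \tag{22}
$$
As $S$ increases, the left side does not increase and the right side increases. So (22) holds on the whole segment. For $j=0$ it is trivial.

Let $0<S\le S'$ lie in this segment, and write $e:=e(S)$ and $e(S')=(1-\delta)e$. By (22),
$$
\frac{W(S')}{W(S)}=1+\frac{b_j\,\delta e}{H(S)(1-e(S'))}\le1+\delta(1+e).
$$
Consequently,
$$
\frac{\Theta(S')}{\Theta(S)}\le1+e\delta-(1+e)\delta^2\le1+\frac{e^2}{4(1+e)}\le1+\frac e8 .
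$$

**Two levels in different segments.** Put $i:=\lceil S\rceil$ and $r:=\lfloor S'\rfloor\ge i$. Levels $i-1$ and $i$ both satisfy $H\ge\Theta_i(1/e-1)$. The right side is convex in $e$, so every mixture of these levels satisfies the same inequality. Thus $\Theta(S)\ge\Theta_i\ge\Theta_r$. Applying the one-segment bound to $r$ and $S'$ gives
$$
\Theta(S')\le\Bigl(1+\frac{e_r}8\Bigr)\Theta_r\le\Bigl(1+\frac{e(S)}8\Bigr)\Theta(S). \qquad\square
$$
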